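\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{propo}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\kh}{{\hat{k}}}
\newcommand{\tBH}{\tau_{\mathrm{BH}}}
\newcommand{\tSF}{\tau_{\mathrm{SF}}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}
\allowdisplaybreaks

\begin{document}
\title{Reproducing the Global BH Decisions in One Round:
Minimax Rates with Finite-Sample FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

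\begin{abstract}
Pournaderi and Xiang showed that one round of communication lets a fixed
number of nodes attain the limiting false discovery rate (FDR) and power of
the pooled Benjamini--Hochberg (BH) procedure, provided that the nodes share
one alternative distribution and can estimate their null proportions
consistently. We determine how closely one round can reproduce the pooled
decisions themselves. Suppose that $N$ nodes of comparable size hold $m$
p-values and send $B$ bits each, with $\log m\lesssim B\lesssim m/N$. Up to
logarithmic factors, the minimax expected number of decisions that differ
from pooled BH is $\sqrt{m/B}+\eta m/(B\sqrt N)$, where $\eta$ measures the
heterogeneity of the alternatives. For a common alternative, $\eta=0$ and
the rate does not depend on the number of nodes. The algorithm that attains
this rate does not know $\eta$ and needs no consistent estimator of a null
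proportion. For independent p-values, it controls the FDR at every sample
size and under arbitrary alternatives.
\end{abstract}

\section{Introduction}
The Benjamini--Hochberg (BH) procedure~\cite{bh} is the standard way to
control the false discovery rate (FDR) when many hypotheses are tested
together. Its threshold depends on all the p-values. This is an obstacle in
a network, since forwarding the p-values, as in the QuTE
algorithm~\cite{qute}, has a cost that grows at least linearly in their
number.

Our starting point is the proportion-matching method of Pournaderi and
Xiang~\cite{px22}. Each node reports its size and an estimate of its null
proportion, and after one broadcast it runs BH at an adjusted level. Their
main result~\cite[Proposition~1]{px22} states that the FDR and power have
the same limits as those of pooled BH. It requires a fixed number $N$ of
nodes, a common alternative, and consistent estimators. The journal
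version~\cite{px23} adds a rate under the same conditions, at best
$m^{-1/2}\log m$ for the threshold, and bounds the limiting FDR when they
fail. Sample-and-forward~\cite{sf} has finite-sample FDR control, but with
$K$ counts per node its threshold has a bias of order $1/K$. Greedy
aggregation~\cite{px23} and its finite-sample versions~\cite{p26} aim at
optimal interval rules instead of BH; the latter use at least two rounds and
$O(\sqrt m\log m)$ bits or more. These works leave open how accurately a
single round can reproduce pooled BH.

We answer this question for the number $D$ of hypotheses on which the
network and pooled BH disagree. With $B$ bits per node, the minimax value of
$\E D$ is
\begin{equation}\label{eq:rate}
\sqrt{\frac mB}+\frac{\eta\,m}{B\sqrt N}
\end{equation}
up to logarithmic factors, where $\eta=0$ for a common alternative. The
upper bound strengthens the result of~\cite{px22} in four ways: $N$ may grow
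as fast as $m$, the alternatives may differ, consistent estimators are not
needed, and the FDR is controlled in finite samples. For $\eta=0$ and
$O(\log m)$ bits per node we obtain $\E D=O(\sqrt m\log^2(2N))$. In
comparison, proportion matching can make order $\sqrt{mN}$ disagreements even
when it is given the true proportions.

Several ingredients come from earlier work. Our coarse grid is that
of~\cite{sf}, and our last step is a localized form of~\cite{px22}. Between
them we use the ratio estimator of survey sampling~\cite{cochran}, and we
assign different nodes to different scales and locations, as in distributed
nonparametric estimation~\cite{svz}. The use of the receiver's data as side
information goes back to~\cite{wz}. For $\eta$ of order one,
\eqref{eq:rate} reduces to $m/(B\sqrt N)$, the accuracy known for randomized
quantile summaries of worst-case data~\cite{hwyl,hy}. The new parts are the
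faster rate for small $\eta$, its compatibility with exact FDR control, and
the matching lower bound for BH decisions.

Section~II sets up the problem. Section~III gives the algorithm, its
guarantees, and the lower bound. Section~IV compares it with the earlier
methods on a concrete model. Two technical lemmas are proved in the appendix.

\section{Background and Problem Settings}

\subsection{Multiple Testing and False Discovery Rate Control}
Among $m$ hypotheses, let $m_0$ be null and $m_1=m-m_0$ non-null. If a
procedure makes $R$ rejections, $V$ of them false, its false and true
discovery proportions are $\FDP=V/(R\vee1)$ and $\TDP=(R-V)/(m_1\vee1)$.
Their expectations are the FDR and the power.

Fix $\alpha\in(0,1)$. Let $R(t)$ be the number of p-values in $[0,t]$, and
put
\[
Z(t)=R(t)-mt/\alpha .
\]
BH rejects the p-values that do not exceed $\tBH=\max\{t:Z(t)\ge0\}$. Note
that $\tBH\le\alpha$ and $Z(\tBH)=0$. For any other procedure, let $D$ be
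the size of the symmetric difference between its rejection set and that of
BH. Then
\begin{equation}\label{eq:fdp}
\begin{aligned}
|\FDP-\FDP_{\rm BH}|&\le D/(R(\tBH)\vee1),\\
|\TDP-\TDP_{\rm BH}|&\le D/(m_1\vee1).
\end{aligned}
\end{equation}
The first bound is trivial if either set is empty. Otherwise it holds
because the uniform laws on two finite sets $A,A'$ are at total variation
distance $1-|A\cap A'|/(|A|\vee|A'|)$.

\subsection{Distributed False Discovery Control: Problem Setting}
Node $i\in\{1,\dots,N\}$ holds $m^{(i)}\ge1$ p-values. We write
$m=\sum_im^{(i)}$ and $n=m/N$. All p-values are independent, and those at
node $i$ have the distribution function
\[
G_i(t)=\big(1-r_1^{(i)}\big)t+r_1^{(i)}F_i(t),
\]
where the non-null probability $r_1^{(i)}$ and the alternative $F_i$ are
unknown. Let $\Gc=\sum_i(m^{(i)}/m)G_i$ and $H_i(t)=G_i(t)-t$.

In a \emph{one-round protocol with $B$ bits}, each node sends one of at most
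$2^B$ messages, determined by its p-values and by a shared random seed that
is independent of the data. The center replies, and each node decides on its
own hypotheses. Our reply will have $O(\log m)$ bits, while the lower bound
allows the center to forward every message.

Fix $\kappa\in(0,1)$ and $\eta\in[0,2\kappa^{-2}]$. Throughout, $c$ and $C$
are positive constants that depend only on $(\alpha,\kappa)$ and may change
from line to line.

\begin{assumption}\label{as:cross}
There is $\tau^*$ with $\Gc(\tau^*)=\tau^*/\alpha$ and
$I:=[\tau^*-\kappa,\tau^*+\kappa]\subset[0,1]$ such that $\Gc$ is
$((1-\kappa)/\alpha)$-Lipschitz on $I$, and
$\Gc(t)\le t/\alpha-\kappa(t-\tau^*)$ for $t\ge\tau^*$.
\end{assumption}

\begin{assumption}\label{as:nodes}
For all $i$, we have $\kappa n\le m^{(i)}\le n/\kappa$, $H_i\ge\kappa$ on
$I$, and $G_i$ is $\kappa^{-1}$-Lipschitz on $I$. For all $i,j$, the
function $\log(H_i/H_j)$ is $\eta$-Lipschitz on $I$.
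\end{assumption}

The last condition only quantifies heterogeneity. It follows from the other
conditions when $\eta=2\kappa^{-2}$. It holds with $\eta=0$ when all $F_i$
equal $F$, since then $H_i(t)=r_1^{(i)}(F(t)-t)$.

\begin{remark}\label{rem:source}
Consider the setting of~\cite[Proposition~1]{px22} with positive limiting
node probabilities $q^{(i)}$, and condition on the node sizes. There
$\tau^*>0$ is the last solution of $F(t)=\beta^*t$ for some $\beta^*>1$, and
$F$ is continuously differentiable at $\tau^*$ with
$F'(\tau^*)\ne\beta^*$. The function $F(t)-\beta^*t$ is upper
semicontinuous and is negative to the right of $\tau^*$. Hence
$F'(\tau^*)<\beta^*$, and this function is bounded away from zero on
$[\tau^*+\delta,1]$ for each $\delta>0$. Also $F(\tau^*)>\tau^*$ and
$r_1^{(i)}>0$. These strict inequalities persist under small changes of the
pooled proportion. So both assumptions hold with $\eta=0$ and a fixed
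$\kappa$, almost surely for all large $m$.
\end{remark}

\section{Multiscale Distributed BH}
Let $R_i(t)$ count the p-values in $[0,t]$ at node $i$. Define the excess
counts $X_i(t)=R_i(t)-m^{(i)}t$, $X_S=\sum_{i\in S}X_i$, and $X=\sum_iX_i$.
Under a common alternative, the functions $\E X_i$ are proportional to one
another. A subset $S$ of nodes can therefore estimate an increment of $X$
once its share $X_S/X$ is known at a single point. Shorter increments are
less noisy and need fewer nodes, so the network can afford to report on all
short intervals at once.

\subsection{Algorithm}
Choose an integer $K\ge1$, and put $t_k=\alpha k/K$ and
$h_s=2^{-s}\alpha/K$. Let $J\ge1$ be the largest integer with
$J2^{J-1}\le N$. Set $u_s=\lfloor N/(J2^s)\rfloor$ for $0\le s<J$, and
$u_J=1$. By the choice of $J$,
\begin{equation}\label{eq:us}
u_s\ge N/(J2^{s+1}),\qquad 0\le s\le J.
\end{equation}
Before seeing the data, use a uniformly random permutation of the nodes to
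form disjoint \emph{teams} $S_{s,j}$ of size $u_s$, for $0\le s<J$ and
$0\le j<2^s$. This is possible because $\sum_{s<J}2^su_s\le N$. For a set
$S$ of nodes and a grid point $v$, we estimate $Z(t)-Z(a)$ by
\begin{multline*}
\Delta_S^v(a,t)=\frac{X(v)}{X_S(v)\vee1}\big(X_S(t)-X_S(a)\big)\\
-m(1/\alpha-1)(t-a).
\end{multline*}

\begin{itemize}\setlength\itemsep{0.5em}
\item[(1)] {\bf Report counts}: Node $i$ sends $m^{(i)}$ and $R_i(t_k)$ for
$0\le k\le K$. If $i\in S_{s,j}$, it also sends, for each $k<K$, its number
of p-values in $(t_k+jh_s,\ t_k+jh_s+h_{s+1}]$.

\item[(2)] {\bf Select a cell}: The center finds
$\kh=\max\{k\le K:Z(t_k)\ge0\}$ and sets $v=t_\kh$ and
$\tSF=\alpha R(v)/m$. Let $k_0$ be the least positive integer with
\begin{equation}\label{eq:gate}
\frac{(1-\alpha)k_0}{K}\ge\frac1{k_0+1}+\epsilon_m,
\end{equation}
where $\epsilon_m=\sqrt{\log(2m/\alpha)/(2m)}$. Unless $k_0\le\kh<K$, the
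center tells all nodes to use the threshold $\tSF$, and the algorithm stops.

\item[(3)] {\bf Bisect at the center}: Start from $(a_0,z_0)=(v,Z(v))$. For
$s=0,\dots,J-1$, write $a_s=v+jh_s$ and compute
\[
z'=z_s+\Delta^v_{S_{s,j}}(a_s,a_s+h_{s+1}).
\]
Let $(a_{s+1},z_{s+1})$ be $(a_s+h_{s+1},z')$ if $z'\ge0$, and $(a_s,z_s)$
otherwise. Broadcast $m$, $\kh$, $R(v)$, $a_J$, and $\lfloor z_J\rfloor$.

\item[(4)] {\bf Finish locally}: Node $i$ finds the largest
$\tau_i\in[a_J,a_J+h_J]$ with
\[
\lfloor z_J\rfloor+\Delta^v_{\{i\}}(a_J,\tau_i)\ge0,
\]
and rejects its p-values that do not exceed $\tau_i\vee\tSF$.
\end{itemize}

The function in step (4) is right-continuous, has only upward jumps, and is
nonnegative at $a_J$, so $\tau_i$ exists. Step (3) uses only the counts from
step (1). Each node sends at most $2K+2$ integers in $[0,m^{(i)}]$. For
$K\le m$ the broadcast has $O(\log m)$ bits, because $a_J/h_J$ is an integer
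below $2NK$ and $0\le z_J\le m+2Jm^2$.

The quantity $\tSF$ is the sample-and-forward threshold~\cite{sf}, so every
discovery of that method is retained. Monotonicity of $R$ gives
\begin{equation}\label{eq:sf}
v\le\tSF\le t_{\kh+1},\quad Z(\tSF)\ge0,\quad \tSF\le\tBH .
\end{equation}

\begin{remark}
The levels in~\cite{px22} satisfy
$1/\alpha^{(i)}-1=(1/\alpha-1)r_1^{(i)}/r_1^*$, where $r_1^*$ is the pooled
non-null probability. They depend on the proportions only through their
ratios. Step (4) makes the same slope correction, but it starts at $a_J$
instead of zero and estimates the ratio from excess counts. This is why no
null proportion has to be estimated.
\end{remark}

\subsection{Finite-Sample FDR Control}
The next result uses neither the mixture model nor
Assumptions~\ref{as:cross} and~\ref{as:nodes}.

\begin{propo}\label{prop:fdr}
If the p-values are independent and each null p-value satisfies
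$\Prb(P_j\le t)\le t$ for all $t$, then the algorithm has $\FDR\le\alpha$
for all $m$, $N$, and $K$.
\end{propo}
\begin{proof}
We use the following fact from~\cite{br}; see also
\cite[Corollary~1]{pfilter}. If $P_j$ is null and $f\ge0$ is a
coordinatewise nonincreasing function of the p-values, then
$\E[\ind\{P_j\le f\}/f]\le1$, with $0/0=0$.

The threshold $\tSF$ is such a function. Put $\lambda=1+1/k_0$.
By~\eqref{eq:sf}, every node uses a threshold in $[\tSF,\lambda\tSF]$, and
there are at least $m\tSF/\alpha$ rejections. Hence
\[
\FDR\le\frac\alpha m\sum_{j\ \mathrm{null}}
\E\frac{\ind\{P_j\le\lambda\tSF\}}{\tSF}\le\frac{\lambda\alpha m_0}m .
\]
This proves the claim if $m_1/m\ge1/(k_0+1)$. The same calculation shows
that the rule with threshold $\tSF$ has FDR at most $\alpha m_0/m$.

Suppose next that $1\le m_1<m/(k_0+1)$, and let $V(t)$ count the null
p-values in $[0,t]$. If $\kh\ge k_0$, then by~\eqref{eq:gate}
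\[
V(v)-m_0v\ge m(1-\alpha)\kh/K-m_1>m\epsilon_m .
\]
Couple the null p-values with smaller independent uniform variables. The
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{massart} then bounds the
probability of this event by $2e^{-2m\epsilon_m^2}=\alpha/m$. When
$\kh<k_0$, all nodes use $\tSF$. Therefore
$\FDR\le\alpha m_0/m+\alpha/m\le\alpha$.

Finally, if $m_1=0$, then the algorithm and the rule with threshold $\tSF$
both have FDR equal to $\Prb(\tSF>0)$, which is thus at most $\alpha$.
\end{proof}

\subsection{Rate of Agreement with the Global BH}
We first show that an approximate root of $Z$ gives almost the BH decisions.

\begin{lemma}\label{lem:loc}
Under Assumption~\ref{as:cross}, there are $K_0=K_0(\alpha,\kappa)\ge2$ and
an event $\Ec$ with $\Prb(\Ec^c)\le C/m$ on which
$|\tBH-\tau^*|\le\kappa/4$ and the following hold.
\begin{itemize}
\item[(a)] If $K_0\le K\le m$, then $\kh\ge k_0$ and
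$[t_\kh,t_{\kh+1}]\subset I$.
\item[(b)] Let $t\in I$, $x\ge0$, and $\delta=C(x+\log m)/m$. If
$Z(t)\ge-x$, then $t\le\tBH+\delta$. If $Z(t)\le x$, then
$t\ge\tBH-\delta$.
\item[(c)] For any $\delta\ge0$, if every node uses a threshold in $I$
within $\delta$ of $\tBH$, then $D\le C(m\delta+\log m)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Ec$ be the event that $\sup_t|R(t)/m-\Gc(t)|\le\kappa^2/8$ and that,
for all $t<t'$ in $I$,
\begin{equation}\label{eq:inc}
R(t')-R(t)\le(1-\kappa/2)\frac{m(t'-t)}\alpha+C\log m .
\end{equation}
The first condition fails with probability at most $Ce^{-cm}$, by
Hoeffding's inequality at $O(\kappa^{-2})$ quantiles of $\Gc$ and their left
limits. For the second, apply Lemma~\ref{lem:over} in the appendix, with
$b=(1-\kappa/2)m/\alpha$, at each starting point of a grid of mesh $1/m$ in
$I$, and round $t$ down to this grid. Thus $\Prb(\Ec^c)\le C/m$.

On $\Ec$, Assumption~\ref{as:cross} gives $Z>0$ on
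$[\tau^*-\kappa,\tau^*-\kappa/4]$ and $Z<0$ on $[\tau^*+\kappa/4,1]$. This
locates $\tBH$. If $\alpha/K\le\kappa/4$, it also gives
$t_\kh\in[\tau^*-\kappa/2,\tau^*+\kappa/4]$. In particular
$\kh/K\ge\kappa/2$, so $\kh$ satisfies~\eqref{eq:gate} when $m\ge K\ge K_0$
and $K_0$ is large. This proves (a).

By~\eqref{eq:inc}, $Z(t)-Z(t')\ge\kappa m(t'-t)/(2\alpha)-C\log m$. Taking
one of the two points to be $\tBH$ proves (b). For (c), every disagreement
lies between the smallest and the largest of the thresholds, including
$\tBH$, and \eqref{eq:inc} applies.
\end{proof}

For $L\ge1$, call a depth $s\in\{0,\dots,J\}$ \emph{resolved} if
$nu_sh_s\ge2\kappa^{-5}L$. This notion is used only in the analysis.

\begin{lemma}\label{lem:ratio}
Suppose that Assumption~\ref{as:nodes} holds. Fix a grid point $v$ with
$[v,v+h_0]\subset I$, a resolved depth $s$, and $a=v+jh_s$ with
$0\le j<2^s$. With probability at least $1-CNe^{-L}$,
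\begin{multline*}
|\Delta^v_S(a,t)-Z(t)+Z(a)|\\
\le d_s:=C\sqrt{JL}\left(\sqrt{\frac mK}
+2^{-s/2}\frac{\eta m}{K\sqrt N}\right).
\end{multline*}
Here $S=S_{s,j}$ and $t=a+h_{s+1}$ if $s<J$. If $s=J$, the bound holds
simultaneously for all singletons $S$ and all $t\in[a,a+h_J]$.
\end{lemma}
\begin{proof}
Write $h=h_s$ and $u=u_s=|S|$. Put $\omega_i=m^{(i)}H_i(v)$, which lies in
$[\kappa^2n,n/\kappa]$, and $\phi_i=H_i/H_i(v)$. Then
$\E X_i=\omega_i\phi_i$. On $I$ we have $\phi_i\le\kappa^{-1}$ and
$|\phi_i'|\le\kappa^{-2}$ almost everywhere. For two nodes $i,i'$, we can
write $\phi_i=\phi_{i'}e^g$, where $g$ is $\eta$-Lipschitz and $g(v)=0$.
Thus, almost everywhere on $I$,
\[
|(\phi_i-\phi_{i'})'|=|\phi_{i'}'(e^g-1)+\phi_ig'|\le C\eta .
\]
Let $\phi=\sum_i\omega_i\phi_i/\sum_i\omega_i$ and $y=\phi(t)-\phi(a)$, so
that $|y|\le Ch$. Define
\[
\xi_i=X_i(t)-X_i(a)-yX_i(v),\qquad b_i=\E\xi_i .
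\]
Since $b_i=\omega_i[(\phi_i-\phi)(t)-(\phi_i-\phi)(a)]$, we have
\begin{equation}\label{eq:bias}
\textstyle\sum_ib_i=0,\qquad|b_i|\le C\eta nh .
\end{equation}

Given $S$, Hoeffding's inequality shows that
$X_S(v)\ge\kappa^2nu/2\ge1$, except with probability at most
$e^{-\kappa^5nu/2}\le e^{-L}$. In that case $|X(v)|/X_S(v)\le CN/u$, and the
terms containing $y$ cancel:
\begin{equation}\label{eq:cancel}
\Delta_S^v(a,t)-Z(t)+Z(a)
=\frac{X(v)}{X_S(v)}\sum_{i\in S}\xi_i-\sum_{i=1}^N\xi_i .
\end{equation}

Let $s<J$. Up to a constant, a p-value $P$ contributes
$\ind\{a<P\le t\}-y\ind\{P\le v\}$ to its $\xi_i$. This term is bounded by
$C$ and has variance at most $Ch$. As $L\le nuh$, Bernstein's inequality
gives the first two of the bounds
\begin{gather*}
\Big|\sum_{i\in S}(\xi_i-b_i)\Big|\le C\sqrt{nuhL},\quad
\Big|\sum_{i=1}^N\xi_i\Big|\le C\sqrt{mhL},\\
\Big|\sum_{i\in S}b_i\Big|\le C\eta nh\sqrt{uL}.
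\end{gather*}
The third follows from~\eqref{eq:bias} and Hoeffding's inequality for
sampling without replacement~\cite{hoeffding}, because $S$ is a uniformly
random set of size $u$. Each bound fails with probability at most
$2e^{-L}$. Hence \eqref{eq:cancel} is bounded in absolute value by
\begin{equation}\label{eq:level}
Cm\sqrt L\left(\sqrt{\frac h{nu}}+\frac{\eta h}{\sqrt u}\right).
\end{equation}

Let $s=J$, so that $u=1$, and let $\nu_i=R_i(a+h)-R_i(a)$. Except with
probability $Ce^{-L}$, we have $|\nu_i-\E\nu_i|\le C\sqrt{nhL}$, hence
$\nu_i\le Cnh$, and also $|X_i(v)-\omega_i|\le C\sqrt{nL}$. Given $\nu_i$,
the p-values of node $i$ in $(a,a+h]$ are i.i.d. By the DKW inequality,
their counting function is uniformly within $\sqrt{\nu_iL}$ of its
conditional mean, except with probability $2e^{-L}$. Therefore
$\sup_t|\xi_i-b_i|\le C\sqrt{nhL}$. A union bound over $i$, together
with~\eqref{eq:bias} and~\eqref{eq:cancel}, again yields~\eqref{eq:level}.

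Finally, \eqref{eq:us} gives
\begin{equation}\label{eq:balance}
\frac{h_s}{nu_s}\le\frac{2J}{mK},\qquad
\frac{h_s}{\sqrt{u_s}}\le\frac{2^{-s/2}\sqrt{2J}}{K\sqrt N}.
\end{equation}
Substitution in~\eqref{eq:level} proves the lemma.
\end{proof}

\begin{propo}\label{prop:upper}
Under Assumptions~\ref{as:cross} and~\ref{as:nodes}, let $K_0\le K\le m$ and
$\ell=\log(2NK)$. Then
\begin{equation}\label{eq:upper}
\E D\le C\left(\ell^2\sqrt{\frac mK}+\ell\,\frac{\eta m}{K\sqrt N}\right).
\end{equation}
The same bound holds for $m\,\E|\FDP-\FDP_{\rm BH}|$ and for
$m\,\E|\TDP-\TDP_{\rm BH}|$.
\end{propo}
\begin{proof}
Fix $L\ge1$. There are $K$ cells and fewer than $2^{J+1}\le4N$ pairs
$(s,j)$. So, except with probability $CKN^2e^{-L}$, the conclusion of
Lemma~\ref{lem:ratio} holds for all cells in $I$, all resolved depths, and
all $j$. It then applies to the intervals chosen by the algorithm. We work
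on the intersection of this event with $\Ec$. If $\kh=K$, both procedures
reject everything and $D=0$. Otherwise steps (3) and (4) are executed, by
Lemma~\ref{lem:loc}(a).

At an unresolved depth, \eqref{eq:balance} gives
$h_s^2\le CLh_s/(nu_s)\le CJL/(mK)$. We can therefore choose the constant in
\[
d=C\sqrt{JL}\left(J\sqrt{\frac mK}+\frac{\eta m}{K\sqrt N}\right)
\]
so that $d\ge1+\sum_{s=0}^Jd_s$, and $d\ge mh_s$ at every unresolved depth.

Put $\bar d_s=\sum_{r<s}d_r$. If all depths $r<s$ are resolved, then
\[
z_s\ge0,\quad|z_s-Z(a_s)|\le\bar d_s,\quad Z(a_s+h_s)\le\bar d_s .
\]
For $s=0$ this follows from the definition of $\kh$. For the induction
step, $z'$ is within $\bar d_{s+1}$ of the value of $Z$ at the midpoint. The
midpoint becomes the left endpoint if $z'\ge0$ and the right endpoint if
$z'<0$, and either choice preserves the three inequalities.

Suppose first that all depths are resolved. Then the function in step (4) is
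uniformly within $d$ of $Z$ on $[a_J,a_J+h_J]$, so $Z(\tau_i)\ge-d$. If
$\tau_i<a_J+h_J$, this function vanishes at $\tau_i$ by right-continuity,
and $Z(\tau_i)\le d$. If $\tau_i=a_J+h_J$, then $Z(\tau_i)\le d$ by the
induction.

Suppose instead that $s$ is the first unresolved depth. Whatever happens in
the later steps, every $\tau_i$ lies in $[a_s,a_s+h_s]$. Moreover,
$Z(a_s)\ge-d$, $Z(a_s+h_s)\le d$, and $h_s\le d/m$.

In both cases, Lemma~\ref{lem:loc}(b) gives
$|\tau_i-\tBH|\le C(d+\log m)/m$ for all $i$. Since $\tSF\le\tBH$, the same
is true of $\tau_i\vee\tSF$. By Lemma~\ref{lem:loc}(c),
\[
\Prb\big(\Ec\cap\{D>C(d+\log m)\}\big)\le CKN^2e^{-L}
\]
for every $L\ge1$. Integrating this tail bound, and using $D\le m$ on
$\Ec^c$, we get
\[
\E D\le C\sqrt{J\ell}\left(J\sqrt{\frac mK}
+\frac{\eta m}{K\sqrt N}\right)+C\log m .
\]
Now $J\le C\ell$. Also $\log m\le C\ell^2\sqrt{m/K}$, as one sees by
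treating $K\le\sqrt m$ and $K>\sqrt m$ separately. This
proves~\eqref{eq:upper}.

On $\Ec$ we have $R(\tBH)=m\tBH/\alpha\ge cm$. Since
$r_1^{(i)}\ge H_i(\tau^*)\ge\kappa$, we also have $m_1\ge\kappa m/2$, except
with probability $e^{-cm}$. The last claim follows from~\eqref{eq:fdp}.
\end{proof}

\begin{remark}
As $m\to\infty$, the global FDR and power are attained whenever $\eta=0$ or
$NK\to\infty$. This includes networks in which every node has a single
p-value. If $\eta=0$ and $K=\lceil\log^5m\rceil$, then $\E D=o(\sqrt m)$
uniformly in $N$, so any limit law at scale $m^{-1/2}$ for the pooled FDP
and TDP carries over to the algorithm. Under Assumption~\ref{as:cross}
alone, Lemma~\ref{lem:loc} still gives $\E D\le C(m/K+\log m)$. With
$K\to\infty$, this covers the case $q^{(i)}=0$ left out of
Remark~\ref{rem:source}.
\end{remark}

\subsection{A Matching Lower Bound}\label{sec:lower}
The lower bound applies to all one-round protocols, whether or not they
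control the FDR or use thresholds.

\begin{propo}\label{prop:lower}
Let $\kappa\le\min\{\alpha,1-\alpha\}/10$, $N\ge2$, and $m^{(i)}=n$ for all
$i$. For every integer $1\le B\le cn$ and every one-round protocol with $B$
bits, there is a model satisfying Assumptions~\ref{as:cross}
and~\ref{as:nodes} in which
\[
\E D\ge c\left(\sqrt{\frac mB}+\frac{\eta m}{B\sqrt N}\right).
\]
For $\eta=0$, the model has a common alternative that may be known to the
protocol.
\end{propo}
\begin{proof}
We bound the average of $\E D$ under a prior, so we may fix the seed. Under
this prior, half of the nodes do not know where the threshold will fall, and
they must describe their counts on a whole interval.

\emph{Step 1: The prior.} Put $\gamma=1-\alpha$, $\zeta=\alpha/4$, and
$\eta'=\gamma\min\{\eta,1\}/16\ge c\eta$. Let $F$ have density
$1+\gamma/\zeta$ on $[0,\zeta]$, density $1$ on $(\zeta,\alpha]$, and density
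$0$ on $(\alpha,1]$. Let $\Ac$ be a set of $\lceil N/2\rceil$ nodes, and let
$q=|\Ac^c|/N\in[1/3,1/2]$.

The nodes in $\Ac^c$ have alternative $F$ and a common non-null probability
$\theta\sim\mathrm{Unif}[1/4,3/4]$. Divide $\Wc=[0.49\alpha,0.51\alpha]$
into $Q=C_1B$ cells of width $w$, where $C_1$ is the integer in
Lemma~\ref{lem:quant}. The condition $B\le cn$ ensures $nw\ge1$. Let
$\chi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and
$0$ elsewhere. A node $i\in\Ac$ has $r_1^{(i)}=1/2$ and alternative density
$F'+2\eta'\sum_j\sigma_{ij}\chi_j$. The $\sigma_{ij}$ are independent
uniform signs, independent of $\theta$.

On $[\zeta,\alpha]$ we have $H_i=\gamma\theta$ for $i\notin\Ac$, while
$|H_i-\gamma/2|\le\gamma/1600$ and $|H_i'|\le\eta'$ for $i\in\Ac$. Thus
$H_i\ge\gamma/4$ and $|(\log H_i)'|\le\eta/4$ there, and $\Gc(t)=t/\alpha$
has a solution in $[0.37\alpha,0.63\alpha]$. On $(\zeta,1]$, every $G_i$ has
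density at most
\begin{equation}\label{eq:dens}
1+\eta'\le(1-\gamma/2)/\alpha .
\end{equation}
So both assumptions hold for every $(\theta,\sigma)$.

\emph{Step 2: Two data sets with the same messages.} Let $M_i$ be the
message of node $i$. Independently for each $i\in\Ac$, draw a second copy of
its signs and p-values from their conditional law given $M_i$, and call its
counting function $\widetilde R_i$. Keep the data in $\Ac^c$ unchanged. The
two data sets have the same law and produce the same messages. The protocol
therefore makes the same decisions in $\Ac^c$ for both.

The variables $U_i(t)=R_i(t)-\widetilde R_i(t)$, $i\in\Ac$, are independent
and symmetric. Let $U=\sum_{i\in\Ac}U_i$. The Khintchine and Cauchy--Schwarz
inequalities give
\[
\E|U(t)|\ge c\,\E\Big(\sum_{i\in\Ac}U_i(t)^2\Big)^{1/2}
\ge\frac c{\sqrt N}\sum_{i\in\Ac}\E|U_i(t)| .
\]
By Jensen's inequality, $\E|U_i(t)|\ge\E|R_i(t)-\E[R_i(t)\mid M_i]|$.
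Lemma~\ref{lem:quant} now yields
\begin{equation}\label{eq:U}
\int_\Wc\E|U(t)|\,dt\ge c\left(\sqrt{\frac mB}
+\frac{\eta m}{B\sqrt N}\right).
\end{equation}

\emph{Step 3: From counts to decisions.} Fix a hypothesis in $\Ac^c$.
Throughout this step, condition on its p-value being $t\in\Wc$. Its density
at $t$ is $1$ for every $\theta$, so the law of $\theta$ is unchanged. Let
$\pi(t)$ be the probability that BH decides this hypothesis differently on
the two data sets. We claim that
\begin{equation}\label{eq:pi}
\pi(t)\ge\big(\E|U(t)|-C\big)/(2m).
\end{equation}

Among the p-values in $\Ac^c$, let $T$ lie in $[0,\zeta]$, and let $\nu$ lie
outside $(\zeta,\alpha]$. BH rejects the fixed hypothesis if and only if
$Z(u)\ge0$ for some $u\in[t,\alpha]$. Equivalently, $T\ge\Psi$, where
\begin{align*}
\Psi&=mt/\alpha-(R(t)-T)-\Lambda,\\
\Lambda&=\max_{t\le u\le\alpha}\big(Z(u)-Z(t)\big)\ge0.
\end{align*}
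Define $\widetilde\Psi$ in the same way from the second data set.
By~\eqref{eq:dens} and Lemma~\ref{lem:over}, applied given
$(\theta,\sigma)$ with $b=m/\alpha$, we have $\E\Lambda^2\le C$. Hence
\begin{equation}\label{eq:psi}
\E|\Psi-\widetilde\Psi|\ge\E|U(t)|-C,\qquad|\Psi-\widetilde\Psi|\le m .
\end{equation}

Let $\mathcal F$ be generated by both copies of the data in $\Ac$, and by
the indices and values of the p-values in $\Ac^c$ that lie in
$(\zeta,\alpha]$. Then $\mathcal F$ is independent of $\theta$, and it
determines $\nu$, $\Psi$, and $\widetilde\Psi$. Given $\mathcal F$ and
$\theta$, the count $T$ is binomial with parameters $\nu$ and
$p_\theta=(\zeta+\gamma\theta)/(\zeta+\gamma)$. The variable $p_\theta$ has
density at least $1$ on $[p_{1/4},p_{3/4}]$. So for each integer
$0\le x\le\nu$,
\[
\Prb(T=x\mid\mathcal F)\ge
\frac{\Prb\big(\beta_x\in[p_{1/4},p_{3/4}]\mid\nu\big)}{\nu+1},
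\]
where $\beta_x\sim\mathrm{Beta}(x+1,\nu-x+1)$. By Chebyshev's inequality,
the right side is at least $1/(2m)$ if $x/\nu\in[p_{3/8},p_{5/8}]$ and $\nu$
exceeds a constant $C_2$.

Let $\Ec'\in\mathcal F$ be the event that $\nu>C_2$ and that both $\Psi/\nu$
and $\widetilde\Psi/\nu$ lie in $[p_{3/8},p_{5/8}]$. We have
$\E\nu=(qm-1)(\zeta+\gamma)$. Given $\sigma$, the mean of $\Psi+\Lambda$ is
within $m\gamma/1600+1$ of
\[
qm(\zeta+\gamma/2)+m\gamma(t/\alpha-1/2).
\]
It is therefore within $qm\gamma/16+1$ of $qm(\zeta+\gamma/2)$. Both $\nu$
and $\Psi+\Lambda$ have conditional variance at most $m$, and
$\E\Lambda^2\le C$. Chebyshev's inequality gives $\Prb(\Ec')\ge1-C/m$.

The two BH decisions differ exactly when
$\Psi\wedge\widetilde\Psi\le T<\Psi\vee\widetilde\Psi$. This range contains
at least $|\Psi-\widetilde\Psi|-1$ integers, so
\[
\pi(t)\ge\frac1{2m}\E\big[(|\Psi-\widetilde\Psi|-1)\ind_{\Ec'}\big].
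\]
Together with~\eqref{eq:psi}, this proves~\eqref{eq:pi}.

\emph{Step 4: Conclusion.} Whenever the two BH decisions differ at a
hypothesis in $\Ac^c$, the protocol disagrees with one of them. Summing over
these $qm$ hypotheses gives
\[
2\,\E D\ge qm\int_\Wc\pi(t)\,dt\ge\frac16\int_\Wc\E|U(t)|\,dt-C .
\]
Now apply~\eqref{eq:U}. If the constant in $B\le cn$ is small enough, then
$\sqrt{m/B}$ is large enough to absorb the term $-C$.
\end{proof}

Taking $K$ of order $B/\log(2n)$ in Proposition~\ref{prop:upper} shows that,
for $C\log(2n)\le B\le cn$, the two bounds differ by a factor
$O(\log^{5/2}m)$. This establishes the rate~\eqref{eq:rate} simultaneously
in $m$, $N$, $B$, and $\eta$.

\section{Examples}
We compare the three methods analytically. Every node has $n$ p-values,
non-null probability $1/2$, and the alternative $F$ of
Section~\ref{sec:lower}. Then $\Gc(t)=t+(1-\alpha)/2$ on
$[\alpha/4,\alpha]$, $\tau^*=\alpha/2$, and $\eta=0$. For any fixed
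$K\ge K_0$, our method uses $O(\log m)$ bits per node and has
$\E D=O(\sqrt m\log^2(2N))$.

\smallskip
\noindent{\bf Example 1 (Proportion matching).} Give the method
of~\cite{px22} the true null proportions. Each node then runs BH at level
$\alpha$. For $n\ge C$, the central limit theorem and the law of large
numbers show that, with probability at least $c$, node $i$ has
$R_i(\tau^*)\ge n/2+\sqrt n$ and has at least $\alpha\sqrt n/2$ p-values in
$(\tau^*,\tau^*+\alpha/\sqrt n]$. It then rejects all of these p-values. The
method thus differs from the rule with fixed threshold $\tau^*$ in at least
$cN\sqrt n$ decisions on average. By Lemma~\ref{lem:loc} with
$x=|Z(\tau^*)|$, pooled BH differs from that rule in at most $C\sqrt m$
decisions on average. Hence $\E D\ge c\sqrt{mN}-C\sqrt m$, which is linear
in $m$ when $n$ is fixed.

\smallskip
\noindent{\bf Example 2 (Sample-and-forward).} Fix an odd $K\ge3$, so that
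$\tau^*$ is the midpoint of a cell. As $m\to\infty$, we have in probability
\[
\tSF\to\alpha\,\Gc\Big(\tau^*-\frac\alpha{2K}\Big)
=\tau^*-\frac{\alpha^2}{2K}.
\]
The method of~\cite{sf} therefore has $\E D/m\to\alpha^2/(2K)$.

\section{Discussion}
Under a common alternative, one round with $B$ bits per node reproduces all
but about $\sqrt{m/B}$ of the pooled BH decisions, however many nodes share
the data. Heterogeneity adds about $\eta m/(B\sqrt N)$ disagreements.
Neither term can be improved beyond logarithmic factors, and exact FDR
control is compatible with this rate.

Some questions remain. We have not closed the logarithmic gap. The constant
$K_0$ depends on $\kappa$, so a choice of $K$ that eventually suits every
model must grow with $m$, though it may grow arbitrarily slowly. The rate
requires nodes of comparable size that all carry signal. Finally, the lower
bound concerns individual decisions, and it does not exclude a faster rate
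for the difference of the two expected powers.

\appendix
The first lemma is a standard Chernoff bound for a counting process with
negative drift.

\begin{lemma}\label{lem:over}
Let $Y(u)$ be the number of points in $(t,u]$ among finitely many
independent random points. Suppose that $\E Y(u)\le\rho b(u-t)$ for
$u\in[t,t']$, where $b>0$ and $0<\rho<1$. Then, for $x\ge0$,
\[
\Prb\Big(\sup_{t\le u\le t'}\{Y(u)-b(u-t)\}>x\Big)\le C_\rho e^{-c_\rho x},
\]
with positive constants that depend only on $\rho$.
\end{lemma}
\begin{proof}
Put $Y_j=Y(\min\{t+j/b,t'\})$. The event implies $Y_j>j-1+x$ for some
integer $j\ge1$. Choose $\lambda>0$ with $\rho(e^\lambda-1)<\lambda$. Since
$Y_j$ is a sum of independent indicators and $\E Y_j\le\rho j$,
\[
\Prb(Y_j>j-1+x)\le e^{\lambda(1-x)}e^{-j[\lambda-\rho(e^\lambda-1)]}.
\]
Summing over $j$ proves the claim.
\end{proof}

The second lemma bounds how well one node can describe its counting
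function. The proof is an Assouad-type argument, in which a reflection lets
us treat sampling noise and heterogeneity together.

\begin{lemma}\label{lem:quant}
There is an absolute integer $C_1$ with the following property. Let
$i\in\Ac$ be a node in the construction of Section~\ref{sec:lower}, with
$Q=C_1B$ and $nw\ge1$. Let $M$ be a function of its p-values that takes at
most $2^B$ values. Then, for any integrable functions $f_M$ indexed by these
values,
\[
\E\int_\Wc|R_i(t)-f_M(t)|\,dt\ge c\left(\sqrt{\frac nB}
+\frac{\eta n}B\right).
\]
\end{lemma}
\begin{proof}
Write $\sigma_j=\sigma_{ij}$. On $\Wc$, the p-values have density
$1+\eta'\sum_j\sigma_j\chi_j$. We may generate them as follows. Draw an
i.i.d.\ sample $Y=(Y_1,\dots,Y_n)$ from the law in which all signs are $+1$,
independently of $\sigma$. Then reflect the points in cell $j$ about its
center whenever $\sigma_j=-1$.

Let $\psi_j$ take the values $-1,1,1,-1$ on the four quarters of cell $j$,
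and $0$ elsewhere. The function $g_j(p)=\int_p^1\psi_j$ vanishes outside the
cell, is odd about its center, and is bounded by $w/4$. Consequently,
\[
\int\psi_jR_i=\sigma_jA_j,\qquad A_j:=\sum_{l=1}^ng_j(Y_l).
\]
Direct integration gives $\E g_j(Y_1)=\eta'w^2/8$ and
$\E g_j(Y_1)^2=w^3/48$. Thus $\Sigma^2:=\E A_j^2$ does not depend on $j$, and
\begin{equation}\label{eq:Sigma}
\Sigma^2\ge\max\big\{nw^3/48,\ (n\eta'w^2/8)^2\big\}.
\end{equation}
Expanding the fourth moment gives
$\E A_j^4\le8(4\Sigma^4+w^2\Sigma^2/4)$. Since $nw\ge1$, we have
$w^2\le48\Sigma^2$, so $\E A_j^4\le128\Sigma^4$. By H\"older's inequality,
$\E|A_j|\ge\Sigma^3/(\E A_j^4)^{1/2}\ge\Sigma/12$.

Let $\mu_j=\E[\sigma_j\mid M,Y]$. Given $Y$, the signs are independent and
uniform. Pinsker's inequality and the chain rule for mutual information, in
nats, give
\[
\frac12\sum_j\E\mu_j^2\le\sum_j\mathsf I(\sigma_j;M\mid Y)
\le\mathsf I(\sigma;M\mid Y)\le B .
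\]
Given $(M,Y)$, each value of $\sigma_j$ has probability at least
$(1-|\mu_j|)/2$. So the conditional mean of
$|\sigma_jA_j-\int\psi_jf_M|$ is at least $|A_j|(1-|\mu_j|)$. Summing over
the cells and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E\int_\Wc|R_i-f_M|&\ge\sum_j\E\big[|A_j|(1-|\mu_j|)\big]\\
&\ge Q\Sigma/12-\Sigma\sqrt{2BQ}.
\end{align*}
For $C_1=2\cdot24^2$, the right side equals $Q\Sigma/24$. The claim follows
from~\eqref{eq:Sigma}, $w=\alpha/(50Q)$, and $\eta'\ge c\eta$.
\end{proof}

\end{document}
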